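# SAMPLE-AND-HOLD RECONSTRUCTION FROM SETS OF STABLE SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample-and-hold device keeps each sample of a band-limited function until the next one arrives, and then filters the resulting step function. For irregular sampling this operation is known to be invertible when the maximal gap is less than half the Nyquist spacing. For sets with bounded gaps, and compact spectra containing a neighborhood of the origin, we show that it is invertible exactly when the sampling is stable. In that case the device and one fixed filter reconstruct the function at an explicit geometric rate. If the gaps are at most $\rho<1$ times the Nyquist spacing, the worst-case norm of the inverse is asymptotic to $1/(\pi(1-\rho)^2)$ as $\rho\to1$. For nearest-neighbor step functions the characterization fails on some spectra made of three intervals, but it holds for periodic sets when the spectrum is a symmetric interval.

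The simplest way to turn irregular samples into a band-limited function is to form

$$Af=P\Big(\sum_j f(x_j)\,\chi_{[x_j,x_{j+1})}\Big),$$

where $P$ is the ideal filter for the spectrum of $f$. Iterating this operator was proposed and tested in [8]. Gröchenig [2, §2, Discussion 3] proved that $\|f-Af\|\le(2\delta\omega/\pi)\|f\|$ if the gaps are at most $\delta$ and the spectrum lies in $[-\omega,\omega]$. Thus $A$ is invertible for $\delta<\pi/2\omega$. This is the best condition for general irregular sets that I have found in the literature.

The main algorithm of [2] switches from one sample to the next at the midpoint of each gap, and it works for $\delta<\pi/\omega$. Holding the samples therefore appears to cost a factor of two in the sampling rate. Both conditions, however, come from comparing an operator with the identity. They do not tell us whether the filter actually destroys any of the information in the step function. We ask:

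1. *For which sampling sets does the output $Af$ determine $f$ stably?*

2. *Can $f$ then be recovered with the device itself, and how much are errors amplified?*

Stable sampling is clearly necessary. Frame theory [5, 9] does not show that it is sufficient, because $A$ analyzes with one family of functions and synthesizes with another. The closest positive result concerns the piecewise linear algorithm of [2, §4.1]. Thao, Rzepka, and Miśkowicz [10, 11] removed the gap condition from that algorithm by observing that linear interpolation is an orthogonal projection in a Sobolev space. The hold is not such a projection, and $A$ need not even be a normal operator.

In §2 we prove that stable sampling is nevertheless sufficient, for gaps of any bounded size, whenever the spectrum is compact and contains a neighborhood of the origin (Theorem 1). Section 3 gives two reconstructions that use $A$ as a black box. Section 4 determines the worst-case norm of $A^{-1}$ near the Nyquist spacing, including the leading constant.

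Section 5 shows that the hold is exceptional. If the switch is made at any fixed interior fraction of each gap, the midpoint included, then the characterization is false. It survives for periodic sets and symmetric interval spectra.

The underlying idea is to test $Af$ against $f'$ and $f''$ rather than against $f$. The first test shows that the jumps of the step function are small when $Af$ is small. This identity is known in control theory as the passivity of the hold error [1], and it is the energy identity of upwind schemes (cf. [6]). The second test reproduces the quadratic form of linear interpolation used in [10, 11], up to an error controlled by those jumps.

## 1. Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R)$, and $\hat f(\xi)=\int f(x)e^{-ix\xi}dx$. Let $\Omega$ be a compact set of positive measure, $\omega=\max_{\xi\in\Omega}|\xi|$, and

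$$B^2(\Omega)=\{f\in L^2(\mathbb R):\operatorname{supp}\hat f\subseteq\Omega\}.$$

The orthogonal projection onto this space is $P$. If $f\in B^2(\Omega)$, then $f$ vanishes at infinity, $f'\in B^2(\Omega)$, $\|f'\|\le\omega\|f\|$, and $\operatorname{Re}\langle f,f'\rangle=0$.

Throughout, $X=(x_j)_{j\in\mathbb Z}$ is strictly increasing, with $x_j\to\pm\infty$ as $j\to\pm\infty$. It is *$\delta$-dense* for some finite $\delta$, that is, $h_j=x_{j+1}-x_j\le\delta$. We put

$$I_j=[x_j,x_{j+1}),\qquad \rho=\delta\omega/\pi .$$

Neither separation of the points nor smallness of $\rho$ is assumed.

Four elementary operators will be used:

- $Hf=\sum_j f(x_j)\chi_{I_j}$ is the hold, so that $A=PH$ on $B^2(\Omega)$.
- $Qf(x)$ is the value of $f$ at the point of $X$ nearest to $x$.
- $Lf$ is the piecewise linear interpolant of $f$ on $X$.
- $Ef$ equals, on each $I_j$, the mean of $f$ over $I_j$.

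The operator $E$ is an orthogonal projection, and $(Lf)'=Ef'$.

As in [2, Corollary 1], $X$ is a *set of stable sampling* if there is a constant $C$ with

$$\|f\|^2\le C^2\|Qf\|^2=C^2\sum_j\frac{h_{j-1}+h_j}{2}|f(x_j)|^2,\qquad f\in B^2(\Omega).\tag{1}$$

For separated sets this is equivalent to the usual unweighted condition.

**Lemma 1** (Wirtinger's inequalities). *If $f,f'\in L^2(\mathbb R)$, then $\|f-Hf\|\le(2\delta/\pi)\|f'\|$. Each of $\|f-Qf\|$, $\|f-Lf\|$, and $\|f-Ef\|$ is at most $(\delta/\pi)\|f'\|$.*

Indeed, on an interval of length $h$ one has $\|u\|\le(2h/\pi)\|u'\|$ if $u$ vanishes at one endpoint. The constant is $h/\pi$ if $u$ vanishes at both endpoints or has mean zero [4, §7.7]. Apply this on each gap or half-gap. For $L$, use also $\|f'-Ef'\|\le\|f'\|$.

Our estimates depend on the number

$$a=\inf\{\|Eg\|^2: g\in B^2(\Omega),\ \|g\|=1\}.\tag{2}$$

It does not decrease when points are added to $X$ or when $\Omega$ is made smaller. Since $\|Eg\|^2=\|g\|^2-\|g-Eg\|^2$, Lemma 1 gives

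$$a\ge1-\rho^2.\tag{3}$$

**Lemma 2** (Energy identities). *For $f\in B^2(\Omega)$ set*

$$\Delta_j=f(x_{j+1})-f(x_j),\qquad e_j=f'(x_{j+1})-\frac{\Delta_j}{h_j},\qquad N^2=\sum_j|\Delta_j|^2 .$$

*Then*

$$-2\operatorname{Re}\langle Af,f'\rangle=N^2,\tag{4}$$

$$-\langle Af,f''\rangle=\|Ef'\|^2+\sum_j\Delta_j\bar e_j,\tag{5}$$

$$\sum_j|\Delta_j\bar e_j|\le\omega\sqrt{\delta/3}\;N\,\|f'\|.\tag{6}$$

*Proof.* First, $N^2\le\delta\|f'\|^2<\infty$. Integration by parts gives $e_j=h_j^{-1}\int_{I_j}(x-x_j)f''(x)\,dx$, so that $|e_j|^2\le(h_j/3)\int_{I_j}|f''|^2$. This implies (6).

Since $f',f''\in B^2(\Omega)$, we may replace $A$ by $H$ in (4) and (5). On each gap,

$$2\operatorname{Re}\int_{I_j}(f-f(x_j))\overline{f'}=|\Delta_j|^2,$$

$$\int_{I_j}(f-f(x_j))\overline{f''}=\frac{|\Delta_j|^2}{h_j}+\Delta_j\bar e_j-\int_{I_j}|f'|^2 .$$

Sum over $j$, and use $\operatorname{Re}\langle f,f'\rangle=0$, $\langle f,f''\rangle=-\|f'\|^2$, and $\sum|\Delta_j|^2/h_j=\|Ef'\|^2$. $\square$

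The last lemma is the standard reduction of a periodic problem to matrices. Suppose that $x_{j+p}=x_j+T$, and that the intervals $J_j$ partition $\mathbb R$ with $J_{j+p}=J_j+T$. Put

$$A_Jf=P\Big(\sum_jf(x_j)\chi_{J_j}\Big),\qquad m(\mu,\nu)=\frac1T\sum_{j=1}^p e^{i\nu x_j}\int_{J_j}e^{-i\mu t}dt.\tag{7}$$

For a finite set $\Lambda$ let $M(\Lambda)=(m(\mu,\nu))_{\mu,\nu\in\Lambda}$. Let $\Lambda_\xi=\Omega\cap(\xi+\frac{2\pi}T\mathbb Z)$.

**Lemma 3** (Periodic sets). *The operator $A_J$ is invertible on $B^2(\Omega)$ if and only if $\operatorname{ess\,sup}_{\xi\in\Omega}\|M(\Lambda_\xi)^{-1}\|$ is finite. This number is then $\|A_J^{-1}\|$.*

*Proof.* By Poisson's formula, for almost every $\xi$,

$$\sum_nf(x_j+nT)e^{-i\xi nT}=\frac1T\sum_{\nu\in\Lambda_\xi}\hat f(\nu)e^{i\nu x_j},$$

where the series converges in $L^2$ over a period. Hence $\widehat{A_Jf}(\mu)=\sum_{\nu\in\Lambda_\xi}m(\mu,\nu)\hat f(\nu)$ for $\mu\in\Lambda_\xi$. By Plancherel's theorem, $A_J$ is unitarily equivalent to multiplication by the matrices $M(\Lambda_\xi)$, $0\le\xi<2\pi/T$. $\square$

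## 2. Invertibility of the sample-and-hold operator

In this section we answer the first question.

**Theorem 1.** *Let $\Omega$ be compact and let $X$ be $\delta$-dense for some $\delta<\infty$.*

(a) *Uniqueness: For $f\in B^2(\Omega)$, $Af=0$ if and only if $f$ vanishes on $X$.*

(b) *Spectrum: Every real point of the spectrum of $A$ lies in $[a,1]$. The operator $A$ is invertible on $B^2(\Omega)$ if and only if $a>0$, and then*

$$\|A^{-1}\|\le1+\frac{4\rho}a+\frac{4\pi\rho^2}{3a^2}.\tag{8}$$

(c) *Stability: Suppose that $[-\eta,\eta]\subseteq\Omega$ for some $\eta>0$. Then $A$ is invertible if and only if $X$ is a set of stable sampling. With $C$ as in (1),*

$$a^{-1}\le1+C^2(\rho+\omega/\eta)^2.\tag{9}$$

*Proof.* (a) If $Af=0$, then $N=0$ by (4). So $f$ is constant on $X$, and the constant is zero because $f$ vanishes at infinity. The converse is obvious.

(b) Let $\lambda$ be real, with $d=\operatorname{dist}(\lambda,[a,1])>0$. For $f\in B^2(\Omega)$ put $r=Af-\lambda f$. Since $\lambda$ is real, (4) gives

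$$N^2=-2\operatorname{Re}\langle r,f'\rangle\le2\|r\|\,\|f'\|.\tag{10}$$

From (5),

$$\|Ef'\|^2-\lambda\|f'\|^2=-\langle r,f''\rangle-\sum_j\Delta_j\bar e_j .$$

The left side has modulus at least $d\|f'\|^2$, because $a\|f'\|^2\le\|Ef'\|^2\le\|f'\|^2$. By (6) and (10),

$$d\|f'\|\le\omega\|r\|+\omega\Big(\frac{2\delta}3\|r\|\,\|f'\|\Big)^{1/2}\le\omega\|r\|+\frac d2\|f'\|+\frac{\delta\omega^2}{3d}\|r\|.$$

Thus

$$\|f'\|\le\Big(\frac{2\omega}d+\frac{2\delta\omega^2}{3d^2}\Big)\|r\|.$$

Now $(1-\lambda)f=r+P(f-Hf)$, so Lemma 1 yields

$$|1-\lambda|\,\|f\|\le\Big(1+\frac{4\rho}d+\frac{4\pi\rho^2}{3d^2}\Big)\|(A-\lambda)f\|.\tag{11}$$

Consider the set of $\lambda\in(-\infty,a)$ for which $A-\lambda$ is invertible. It is open, and it contains every $\lambda<-\|A\|$. It is also closed in $(-\infty,a)$, because (11) bounds the inverses locally uniformly. It is therefore the whole half-line. The same argument applies to $(1,\infty)$. If $a>0$, the choice $\lambda=0$ gives invertibility and (8).

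Conversely, let $A$ be invertible, $g\in B^2(\Omega)$, and $f=A^{-1}g$. Since $EHf=Hf$,

$$\|g\|^2=\langle Hf,g\rangle=\langle Hf,Eg\rangle\le(1+2\rho)\|A^{-1}\|\,\|g\|\,\|Eg\|.$$

Hence $a>0$.

(c) If $A$ is invertible, then $\|f\|\le\|A^{-1}\|\,\|Hf\|\le\sqrt2\,\|A^{-1}\|\,\|Qf\|$, which is (1).

Now assume (1), and let $f\in B^2(\Omega)$. Split its linear interpolant as $Lf=u+v$ with $u=PLf$. The transforms $\hat u$ and $\hat v$ are carried by disjoint sets, and $\hat v$ vanishes on $[-\eta,\eta]$. Therefore

$$\|u'\|^2+\|v'\|^2=\|Ef'\|^2,\qquad\|v\|\le\eta^{-1}\|v'\|.$$

The function $f-u$ lies in $B^2(\Omega)$ and agrees with $v$ on $X$. By (1) and Lemma 1,

$$\|f-u\|\le C\|Qv\|\le C(\eta^{-1}+\delta/\pi)\|v'\|.$$

Consequently,

$$\|f'\|\le\|u'\|+C(\rho+\omega/\eta)\|v'\|\le\big(1+C^2(\rho+\omega/\eta)^2\big)^{1/2}\|Ef'\|.$$

The derivatives $f'$ are dense in $B^2(\Omega)$, so (9) follows, and (b) applies. $\square$

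Let $D^-(X_0)=\lim_{R\to\infty}R^{-1}\inf_t\#(X_0\cap[t,t+R])$ denote the lower density of a separated set $X_0$.

**Corollary 1.** *For every compact $\Omega$, the operator $A$ is invertible if $\delta<\pi/\omega$. It is also invertible if $X$ contains a separated set $X_0$ with $D^-(X_0)>\omega/\pi$.*

*Proof.* The first statement follows from (3). In the second, $X_0$ has bounded gaps and is a set of stable sampling for $B^2([-\omega,\omega])$ by the classical density theorem (see [5, 9]). By (9), the number (2) is positive for $X_0$ and $[-\omega,\omega]$. By monotonicity it is positive for $X$ and $\Omega$. $\square$

*Discussion.* 1. For $\Omega=[-\omega,\omega]$ the separated sets of stable sampling, including those of critical density, were characterized by Ortega-Cerdà and Seip [9]. By Theorem 1(c), their theorem also characterizes the separated sets with an invertible hold. Part (c) applies equally to spectra with several bands, for which stable sampling may be possible far below the rate $\omega/\pi$.

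2. The hypothesis on $\Omega$ in (c) cannot be omitted. The set $X=\mathbb Z$ is stable for $\Omega=[\pi,3\pi]$. Here $A$ multiplies $\hat f$ by $(1-e^{-i\xi})/(i\xi)$, which vanishes at $2\pi$.

## 3. Reconstruction with the device

The algorithm of [2] computes

$$\phi_0=Af,\qquad\phi_{n+1}=\phi_n-A\phi_n,\tag{12}$$

and sums the $\phi_n$. This series may diverge even when $A$ is invertible.

For example, let $X=\delta\mathbb Z$, $\Omega=[-\omega,\omega]$, and $\rho<1$. Then $A$ multiplies $\hat f$ by $e^{-is}(\sin s)/s$, where $s=\delta\xi/2$. For $0<s<\pi/2$, the distance of this number from $1$ exceeds $1$ exactly when $\tan s>2s$. This holds at $s=3\pi/8$, so the series diverges for some $f$ whenever $3/4\le\rho<1$.

We show that the series can still be summed, and that one fixed filter restores geometric convergence.

**Theorem 2.** *Assume that $a\ge a_0>0$, as holds for some $a_0$ whenever $A$ is invertible. Let $f\in B^2(\Omega)$.*

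(a) *Summation: The functions (12) satisfy*

$$f=\lim_{t\to0+}\Big(\phi_0+\sum_{n=1}^\infty n^{-tn}\phi_n\Big)\quad\text{in }L^2.$$

(b) *Geometric convergence: Put*

$$\beta=\frac{4\delta^2}{\pi^2a_0},\qquad\gamma=\frac{\beta\delta\omega^2}{3a_0},\qquad\tau=\frac1{(1+\beta\omega^2)^2+\gamma^2\omega^2},$$

*and let $Gg=g+\gamma g'-\beta g''$. Then the iteration*

$$f_0=0,\qquad f_{n+1}=f_n+\tau G(Af-Af_n)\tag{13}$$

*satisfies $\|f-f_n\|\le(1-\tau)^{n/2}\|f\|$.*

*Proof.* (a) By Lindelöf's theorem [3, Theorem 32], the entire functions $F_t(z)=1+\sum_{n\ge1}n^{-tn}z^n$ converge to $(1-z)^{-1}$ as $t\to0+$, uniformly on compact subsets of $\mathbb C\setminus[1,\infty)$. By Theorem 1(b), the spectrum of $\mathrm{Id}-A$ lies in this domain. The holomorphic functional calculus gives $F_t(\mathrm{Id}-A)\to A^{-1}$ in operator norm. Apply this to $Af$, noting that $\phi_n=(\mathrm{Id}-A)^nAf$.

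(b) By Lemma 1 and the choice of $\beta$,

$$2\operatorname{Re}\langle Af,f\rangle=\|Af\|^2+\|f\|^2-\|f-Af\|^2\ge\|Af\|^2+\|f\|^2-\beta a_0\|f'\|^2 .$$

Since $G^*f=f-\gamma f'-\beta f''$, Lemma 2 now gives

$$2\operatorname{Re}\langle GAf,f\rangle\ge\|Af\|^2+\|f\|^2+\Big[\gamma N^2-2\beta\omega\sqrt{\delta/3}\,N\|f'\|+\beta a_0\|f'\|^2\Big].$$

The bracket is a perfect square by the choice of $\gamma$. Moreover $\tau\|G\|^2\le1$ on $B^2(\Omega)$. Hence

$$\|f-\tau GAf\|^2\le\|f\|^2-\tau(\|Af\|^2+\|f\|^2)+\tau\|Af\|^2=(1-\tau)\|f\|^2 .$$

This holds for all $f\in B^2(\Omega)$, and $f-f_n=(\mathrm{Id}-\tau GA)^nf$. $\square$

*Remarks.* 1. Neither method uses the adjoint of $A$ or the numerical values of the $x_j$. It suffices to run the same device repeatedly, as envisaged for local averages in [2, §3]. The weights in (a) are universal. For $\rho<1$ one may take $a_0=1-\rho^2$ in (b), and the filter then depends only on $\delta$ and $\omega$.

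2. The rate in (b) is not claimed to be optimal. The largest value of $\rho$ below which the unmodified series $\sum\phi_n$ always converges lies between $1/2$ and $3/4$. We do not determine it.

## 4. The sharp constant near the Nyquist spacing

For the midpoint operator $PQ$ and $\rho<1$, the estimate in [2] gives $\|(PQ)^{-1}\|\le(1-\rho)^{-1}$. The hold is invertible in the same range, but its worst-case inverse grows twice as fast in the exponent.

**Theorem 3.** *Let $\rho=\delta\omega/\pi<1$.*

(a) *For every compact $\Omega\subseteq[-\omega,\omega]$ and every $\delta$-dense set,*

$$\|A^{-1}\|\le\frac1{\pi(1-\rho)^2}+\frac5{1-\rho}.$$

(b) *For $\Omega=[-\omega,\omega]$ there is a periodic $\delta$-dense set with*

$$\|A^{-1}\|\ge\frac1{\pi(1-\rho)^2}-1.$$

*Proof.* Put $\varepsilon=1-\rho$. Both statements are invariant under dilation, and $A$ is invertible by Corollary 1.

(a) Normalize so that $\delta=\pi$ and $\omega=\rho$. We first sharpen (6). On a gap of length $h=h_j\le\pi$, use the uniformly convergent expansion

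$$f'(x_j+t)=\sum_{k\ge0}c_k\cos(k\pi t/h),\qquad0\le t\le h.$$

Here $c_0=\Delta_j/h$ and $e_j=\sum_{k\ge1}(-1)^kc_k$. By Parseval's identity,

$$\int_{I_j}\big(\rho^{-1}|f''|^2-|f'-c_0|^2\big)=\sum_{k\ge1}\Big(\frac{k^2\pi^2}{2\rho h}-\frac h2\Big)|c_k|^2\ge\frac\pi{2\rho}\sum_{k\ge1}(k^2-\rho)|c_k|^2 .$$

By the Cauchy–Schwarz inequality, the last expression is at least $|e_j|^2/S$, where

$$S=\frac{2\rho}\pi\sum_{k\ge1}\frac1{k^2-\rho}\le\frac2\pi\Big(\frac1\varepsilon+\frac34\Big).$$

Sum over $j$ and use $\|f''\|\le\rho\|f'\|$. This gives

$$S^{-1}\sum_j|e_j|^2\le\|Ef'\|^2-\varepsilon\|f'\|^2 .$$

Since $|\Delta_j\bar e_j|\le S|\Delta_j|^2/4+|e_j|^2/S$, identity (5) implies

$$\|Af\|\,\|f'\|\ge-\operatorname{Re}\langle Af,f''\rangle\ge\varepsilon\|f'\|^2-\frac S4N^2 .$$

By (4), $N^2\le2\|Af\|\,\|f'\|$. Hence $\varepsilon\|f'\|\le(1+S/2)\|Af\|$, and so

$$\|f'\|\le R\|Af\|,\qquad N^2\le2R\|Af\|^2,\qquad R=\frac1{\pi\varepsilon^2}+\frac5{4\varepsilon}\le\frac2{\varepsilon^2}.\tag{14}$$

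Finally, write $f=Af+P(f-Lf)+P(Lf-Hf)$. Lemma 1 gives $\|f-Lf\|\le\|f'\|$, and

$$\|Lf-Hf\|^2=\frac13\sum_jh_j|\Delta_j|^2\le\frac\pi3N^2 .$$

With (14) we obtain

$$\|A^{-1}\|\le1+R+\sqrt{2\pi R/3}\le\frac1{\pi\varepsilon^2}+\frac5\varepsilon .$$

(b) Take $s$ slightly smaller than $\pi\rho/2$. Normalize so that $\delta=2s$ and $\omega=\pi\rho/(2s)\in(1,3)$. Let $X$ have period $\pi$, with one gap $[-s,s)$ and with $[s,\pi-s)$ divided into $n$ equal gaps. For large $n$ this set is $\delta$-dense.

For $\xi$ near $1$ we have $\Lambda_\xi=\{\xi-2,\xi\}$. By Lemma 3 and continuity, $\|A^{-1}\|\ge\|M(\{-1,1\})^{-1}\|$. The matrix $M(\{-1,1\})$ represents the compression of $H$ to the span of $e^{\pm it}$ in $L^2(-s,\pi-s)$. We compute it in the orthonormal basis $\sqrt{2/\pi}\cos t$, $\sqrt{2/\pi}\sin t$.

On $[-s,s)$ the operator $\mathrm{Id}-H$ sends $\cos t$ to $\cos t-\cos s$, and $\sin t$ to $\sin t+\sin s$. On the small gaps both images tend to zero uniformly as $n\to\infty$. The compression therefore tends to

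$$\begin{pmatrix}\alpha&-b\\0&\alpha\end{pmatrix},\qquad\alpha=1-\frac{2s-\sin2s}\pi,\qquad b=\frac4\pi\sin^2s .$$

The inverse of this matrix has the entry $b/\alpha^2$. At $s=\pi\rho/2$ we have $0<\alpha=\varepsilon+\pi^{-1}\sin\pi\varepsilon\le2\varepsilon$, and hence

$$\frac b{\alpha^2}\ge\frac{\cos^2(\pi\varepsilon/2)}{\pi\varepsilon^2}\ge\frac1{\pi\varepsilon^2}-\frac\pi4 .$$

Since $\pi/4<1$, it suffices to take $s$ close to $\pi\rho/2$ and $n$ large. $\square$

*Remark.* By (3), the sets in (b) have $a\ge1-\rho$. Thus the power $a^{-2}$ in (8) cannot be lowered.

## 5. Variations

In this section the step function changes its value at points $y_j\in[x_j,x_{j+1}]$, with $y_{j-1}<y_j$. We study the operator $A_J$ of (7) for $J_j=[y_{j-1},y_j)$.

**5.1. Other switching points.** Let $y_j=x_j+\theta h_j$ with $\theta$ fixed, and write $A_\theta$ for the resulting operator. Then $A_1=A$, and $A_{1/2}=PQ$ is the operator of [2, Theorem 1]. By reflection, Theorem 1(c) also holds for $A_0$. It holds for no other value of $\theta$.

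**Theorem 4.** *Let $0<\theta<1$. There are a periodic set $X$ and a spectrum $\Omega=\{-1,0,1\}+[-\eta,\eta]$, $\eta>0$, such that $X$ is a set of stable sampling but $A_\theta$ is not invertible on $B^2(\Omega)$.*

*Proof.* Let $X$ repeat the four gaps

$$h,\qquad h+\frac\pi\theta,\qquad h+\frac\pi{1-\theta},\qquad h+\frac\pi\theta+\frac\pi{1-\theta}.$$

Choose $h>0$ so that their sum $T$ is not a multiple of $\pi$. Then $-1,0,1$ are distinct modulo $2\pi/T$. For small $\eta$, every $\Lambda_\xi$ thus has at most one element. It follows that $\|f\|^2=T\sum_n|f(x_0+nT)|^2$ on $B^2(\Omega)$, so $X$ is stable.

Collecting the terms of (7) gap by gap, we find

$$m(1,1)=\frac1{iT}\Big(\sum_{j=1}^4e^{i(1-\theta)h_j}-\sum_{j=1}^4e^{-i\theta h_j}\Big).$$

In each sum the terms cancel in pairs. The continuous function $m(\xi,\xi)$ therefore vanishes at an interior point of $\Omega$, and Lemma 3 finishes the proof. $\square$

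**5.2. Periodic sets and interval spectra.** For periodic sets this obstruction disappears when the spectrum is a symmetric interval. The proof adapts the composition formula of total positivity [7] to a determinant with a complex phase.

**Theorem 5.** *Let $\Omega=[-\omega,\omega]$, and suppose that $x_{j+p}=x_j+T$ and $y_{j+p}=y_j+T$. Then $A_J$ is invertible if and only if $p/T\ge\omega/\pi$. Equivalently, $A_J$ is invertible if and only if $X$ is a set of stable sampling.*

*Proof.* The matrices $M(\Lambda_\xi)$ have rank at most $p$, and the mean of $\#\Lambda_\xi$ over a period is $\omega T/\pi$. If $p<\omega T/\pi$, they are singular on a set of positive measure.

Now let $p\ge\omega T/\pi$. For almost every $\xi\in\Omega$, the set $\Lambda_\xi$ is a progression

$$\nu_k=c+\frac{2\pi}T\Big(k-\frac{n+1}2\Big),\quad1\le k\le n,\qquad\text{with } n\le p,\quad|c|\le\frac\pi T .$$

The bound on $c$ holds because $\nu_1+\omega$ and $\omega-\nu_n$ both lie in $[0,2\pi/T)$. By Lemma 3 and compactness, it suffices to show that $\det M\ne0$ for all such $n$ and $c$.

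Vandermonde's formula gives

$$\det\big(e^{i\nu_kt_l}\big)_{k,l=1}^n=(2i)^{n(n-1)/2}e^{ic\sum_lt_l}\,V(t),\qquad V(t)=\prod_{l<l'}\sin\frac{\pi(t_{l'}-t_l)}T .$$

By the Cauchy–Binet formula, $\det M$ is a positive multiple of

$$\sum_{1\le j_1<\dots<j_n\le p}V(x_{j_1},\dots,x_{j_n})\int_{J_{j_1}\times\dots\times J_{j_n}}V(t)\exp\Big(ic\sum_l(x_{j_l}-t_l)\Big)dt.\tag{15}$$

Both factors $V$ are positive, since their arguments increase and span less than one period. Because $y_{j-1}\le x_j\le y_j$, almost every $t$ in each of these integrals satisfies

$$-\sum_{j=1}^p(y_j-x_j)<\sum_l(x_{j_l}-t_l)<\sum_{j=1}^p(x_j-y_{j-1}).$$

This interval has length $T$ and is the same for every term. Since $|c|T\le\pi$, all the exponentials in (15) lie in one open half-plane bounded by a line through the origin. Thus (15) is not zero.

The criterion $p/T\ge\omega/\pi$ does not depend on the $y_j$. Taking $y_j=x_{j+1}$ and using Theorem 1(c) shows that it is equivalent to stable sampling. $\square$

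*Remarks.* 1. Theorem 5 applies to the midpoint operator of [2] on every periodic set, with no restriction on the largest gap.

2. Periodicity of the switching points cannot simply be dropped. Take $\omega=1$, $X=\pi\mathbb Z$, $y_j=x_{j+1}$ for $j\ge0$, and $y_j=x_j$ for $j<0$. The function $(\sin x)/x$ vanishes at every $y_j$. Its derivative has integral zero over every $J_j$, and so is orthogonal to the range of $A_J$.

3. We leave open whether the midpoint operator is invertible on $B^2([-\omega,\omega])$ for every nonperiodic set of stable sampling.

## Bibliography

1. H. Fujioka, *Stability analysis of systems with aperiodic sample-and-hold devices*, Automatica **45** (2009), 771–775.

2. K. Gröchenig, *Reconstruction algorithms in irregular sampling*, Math. Comp. **59** (1992), 181–194.

3. G. H. Hardy, *Divergent series*, Clarendon Press, Oxford, 1949.

4. G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge Univ. Press, 1952.

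5. S. Jaffard, *A density criterion for frames of complex exponentials*, Michigan Math. J. **38** (1991), 339–348.

6. C. Johnson and J. Pitkäranta, *An analysis of the discontinuous Galerkin method for a scalar hyperbolic equation*, Math. Comp. **46** (1986), 1–26.

7. S. Karlin, *Total positivity*, Vol. I, Stanford Univ. Press, 1968.

8. F. Marvasti, M. Analoui, and M. Gamshadzahi, *Recovery of signals from nonuniform samples using iterative methods*, IEEE Trans. Signal Process. **39** (1991), 872–878.

9. J. Ortega-Cerdà and K. Seip, *Fourier frames*, Ann. of Math. (2) **155** (2002), 789–806.

10. N. T. Thao and M. Miśkowicz, *Bandlimited signal reconstruction from orthogonally-projected data*, arXiv:2505.08963, 2025.

11. N. T. Thao, D. Rzepka, and M. Miśkowicz, *Pseudo-inverse reconstruction of bandlimited signals from nonuniform generalized samples with orthogonal kernels*, arXiv:2403.01672, 2024.
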